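# A Sharp Fresnel-Number Limit for Uniform Low-Rank Recovery from Multi-Frequency Spherical Near-Field Measurements

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how far a low-rank model can compress broadband spherical near-field measurements when one nonadaptive scheme must recover every low-rank device with bounded noise amplification. We assume an ideal dipole probe, a band of at most one octave, and a scan sphere of electrical radius at least $4(L+1)$, where $L$ is the band limit. Suppose the device has $N$ spherical modes at each of $N_f$ equispaced frequencies and its mode coefficient matrix has rank at most $r$. Let $F$ be $2\pi$ times the change in Fresnel number across the band. For $N_f\ge F\ln^3N$, the optimal number of samples is $NN_f\min\{1,r/F\}$ up to constant factors. For coarser frequency grids, we determine it up to logarithmic factors. The lower bound allows arbitrary probe placements, polychromatic excitations, and decoders. The upper bound is attained, whenever compression is possible, by Rademacher excitations on a Gauss–Legendre grid with nuclear norm minimization. We also find, up to one logarithm, how many probe placements monochromatic sweeps need when the coefficients have a short Fourier series in frequency.**

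***Index Terms*—Compressed sensing, low-rank matrix recovery, spherical near-field measurements, Fresnel number, lower bounds.**

## I. Introduction

A conventional spherical near-field scan treats each frequency of a device under test (DUT) separately, so its sample count is the number of modes times the number of frequencies, up to a constant. Valdez, Rezac, Wakin, and Gordon [1] proposed to lower this cost by exploiting structure across frequency. One of their models makes the matrix of Wigner D-function coefficients (WDFCs) sparse after a Fourier transform along frequency. The other takes that matrix to have low rank. They also introduced polychromatic samples, in which all frequencies are radiated at once with random signs.

Their low-rank methods worked well in simulations but came without a guarantee. They left open whether a uniform guarantee is possible, and their evidence for the advantage of polychromatic samples was numerical.

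In this article, we give such a guarantee together with a matching lower bound. We impose low rank on the DUT's spherical mode coefficients, which describe its far-field pattern. These differ from the WDFCs by the known propagation from the DUT to the probe, and this difference determines the answer.

The devices that are hardest to measure focus their field on a small spot of the scan sphere, where few samples fall. At a finite distance, a fixed radiation pattern stays focused over only about a fraction $1/F$ of the band. A rank-$r$ device can therefore stay focused over a fraction $r/F$. We show that this is also the fraction of the conventional samples that must be kept.

The rest of this section states the problem and reviews earlier work. Section II describes the measurement model, Section III states the results, and Section IV evaluates them for several ranges. Section V concludes, and Section VI contains the proofs.

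### A. Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$, and $X_r$ is a best rank-$r$ approximation of $X$. The entrywise product is $\circ$, and $\nu$ is the Haar probability measure on $\mathrm{SO}(3)$. The letters $C,c$ denote positive absolute constants that may change from line to line. We write $x\lesssim y$ for $x\le Cy$, and $x\asymp y$ when this holds in both directions.

### B. Problem Statement

As in [1], the band limit $L=n_{\max}\ge1$ is the same at every frequency, so there are $N=2L(L+2)$ modes. An ideal dipole probe moves on a sphere of radius $R$. The wavenumbers $k_1<\dots<k_{N_f}$ are equispaced, with $N_f\ge2$. We assume throughout that

$$k_{N_f}\le 2k_1,\qquad k_1R\ge4(L+1),\tag{1}$$

and we define

$$F=\frac{L^2(k_{N_f}-k_1)}{k_1^2R}.\tag{2}$$

With the nominal DUT radius $a=L/k_1$, this is $2\pi$ times the difference between the Fresnel numbers $ka^2/(2\pi R)$ at the band edges. Condition (1) gives $F\le L/4$.

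*Problem 1:* Let the columns of $X\in\mathbb C^{N\times N_f}$ be the DUT's mode coefficients at the $N_f$ frequencies. How many nonadaptive samples are needed to recover every $X$ of rank at most $r$ with bounded noise amplification? If the rows of $X$ are instead short Fourier series, how many probe placements does a monochromatic scheme need?

### C. Approach and Contributions

Under (1), we prove three results.

1) Rademacher excitations on the Gauss–Legendre grid satisfy a matrix restricted isometry property (M-RIP) with high probability, using $O(rN(N_f/F+\ln^3N))$ samples. No incoherence assumption is made (Theorem 5).

2) Every nonadaptive scheme with bounded noise amplification needs a constant multiple of $N\min\{N_f,\ r(N_f/F+\ln(eN_f/r))\}$ samples (Theorem 6).

3) If the rows of $X$ occupy $J$ fixed consecutive Fourier bins, stable monochromatic recovery takes $N\min\{1,J/F+J/N_f\}$ probe placements, up to a factor $\ln N$ (Theorem 9).

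The logarithm in the first result is added to $N_f/F$ and does not multiply it. This is why the first two results match up to constants on dense frequency grids.

### D. Prior Work

*1) Low-Rank Signal Model:* Unstructured Gaussian measurements recover rank-$r$ matrices from $O(r(N+N_f))$ samples [2]. Liu [3] proved the M-RIP, with multiplicative logarithmic losses, for samples from operator bases whose elements have small operator norm.

The closest earlier work is that of Ahmed and Romberg [4] on multiplexing correlated band-limited signals. Their guarantee for random sign modulation assumes that the signals are spread out in time. Adding an independent random filter to each channel removes that assumption, at a sampling rate within a $\log^5$ factor of the number of degrees of freedom. The idea that channel-dependent filtering can replace incoherence is theirs. In our problem the filters are deterministic, are dictated by Maxwell's equations, and decorrelate the channels only in part. We determine how much they help and prove that no other nonadaptive choice of samples does better.

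*2) Propagation and Bandwidth:* For sparse signals, chirp modulation [5] and Fresnel propagation [6] are known to lower coherence. In particular, the sufficient sample counts in [6] depend on the propagation distance. Bandwidth has been traded for spatial measurements in array imaging [7], [8], and time has been traded for space in dynamical sampling [9]. These works concern other signal classes and sampling operators. We are not aware of a previous upper or lower bound for Problem 1 that captures the dependence on $R$.

*3) Proof Techniques:* Our sampling operator is a random block diagonal matrix composed with a deterministic map. Such matrices were analyzed for sparse vectors in [10], using the chaos bounds of [11], with multiplicative logarithmic factors. We avoid those factors by first applying a blockwise form of the Chevet–Gordon Gaussian comparison. Our defocusing estimate is an analogue of Kato's local smoothing, discretized by Gallagher's large sieve argument [12]. The logarithm in our lower bound comes from a packing argument of the type used in [13].

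## II. Background

### A. Spherical Near-Field Measurements With a Dipole Probe

A *placement* $\rho\in\mathrm{SO}(3)$ specifies the position and polarization of the probe. Let $D_n^{\mu m}=e^{-\mathrm i\mu\alpha}d_n^{\mu m}(\beta)e^{-\mathrm im\gamma}$ be the entries of the unitary Wigner matrices. For $\tau\in\{1,2\}$, $1\le n\le L$, and $|m|\le n$, set

$$\varphi_{\tau nm}=\sqrt{n+\tfrac12}\,\bigl(D_n^{1,m}-(-1)^\tau D_n^{-1,m}\bigr).$$

These functions are orthonormal in $L_2(\nu)$, and we collect them in a vector $\varphi(\rho)\in\mathbb C^N$. Unitarity gives

$$\sum_m|\varphi_{\tau nm}(\rho)|^2=2n+1,\qquad \|\varphi(\rho)\|^2=N.\tag{3}$$

Let $\xi_n(z)=\mathrm i^{n+1}zh_n^{(1)}(z)$, where $h_n^{(1)}$ is the spherical Hankel function, and define

$$\zeta_{1n}(z)=e^{-\mathrm iz}\xi_n(z),\qquad \zeta_{2n}(z)=-\mathrm ie^{-\mathrm iz}\xi_n'(z).$$

Both tend to $1$ as $z\to\infty$. Let $\Lambda_j$ be the $N\times N$ diagonal matrix with entries $\zeta_{\tau n}(k_jR)$. With the dipole response constants [14, Ch. 3], the probe signal at frequency $j$ is

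$$w_j(\rho)=\varphi(\rho)^T\Lambda_jx_j,\tag{4}$$

where $x_j$ is column $j$ of $X$. Here a known scalar depending on $k_j$ and $R$ has been divided out, and frequency-independent phases have been absorbed into the modes. Neither step affects rank. Up to these conventions and a fixed change of basis, the WDFC matrix of [1] has columns $\Lambda_jx_j$.

The Wigner matrices form a representation, so

$$\varphi(\rho\sigma)^T=\varphi(\rho)^TD(\sigma),\tag{5}$$

where $D(\sigma)$ is unitary and commutes with every $\Lambda_j$.

### B. Linear Inverse Problem Formulations

A *scheme* with $M$ samples consists of placements $\rho_i$ and complex weights $\epsilon_{ij}$, all chosen in advance. Its sampling operator is

$$[\mathcal L(X)]_i=\sum_{j=1}^{N_f}\epsilon_{ij}w_j(\rho_i),\qquad \sum_{i,j}|\epsilon_{ij}|^2\le N_f.\tag{6}$$

The scheme is *monochromatic* if each sample has only one nonzero weight. The constraint in (6) fixes the scale against which noise is measured. The total power may be divided among samples and frequencies in any way.

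*Definition 2 (Stability):* A scheme is $\kappa$-stable on a class of matrices if $\|X-X'\|_F\le\kappa\|\mathcal L(X-X')\|$ for all $X,X'$ in the class.

Stability is necessary for any uniform guarantee. Indeed, suppose a decoder has error at most $\kappa\eta_0$ throughout the class whenever the noise has norm at most $\eta_0$. Applying it to the data $\mathcal L(X+X')/2$ shows that the scheme is $\kappa$-stable.

Our constructions use the Gauss–Legendre grid. It takes $\alpha\in\{0,\pi/2\}$, the $L+1$ Gauss–Legendre nodes for $\cos\beta$, and $2L+1$ equispaced values of $\gamma$. It thus has $P=2(L+1)(2L+1)\le2N$ nodes $\rho_p$, with product quadrature weights $\omega_p>0$ that sum to one.

The matrix $\Phi$ with rows $\sqrt{\omega_p}\,\varphi(\rho_p)^T$ satisfies $\Phi^*\Phi=I$. To see this, note that the sums over $\alpha$ and $\gamma$ separate distinct pairs $(\mu,m)$, and that $d_n^{\mu m}d_{n'}^{\mu m}$ is a polynomial of degree at most $2L$ in $\cos\beta$. The rows of $\Phi$ therefore have norm at most one, and (3) gives $\omega_p\le1/N$.

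The *Rademacher scheme* takes $K$ samples at each node:

$$[\mathcal L(X)]_{p,l}=\sqrt{\omega_p/K}\sum_j[E_p]_{lj}\,w_j(\rho_p),\tag{7}$$

where the $E_p$ are independent $K\times N_f$ matrices of independent random signs. It satisfies (6) with $M=PK$. These are the polychromatic samples of [1], distributed evenly over the grid. If each unweighted reading has error at most $\eta_0$, the noise in (7) has norm at most $\eta_0$.

### C. Probabilistic Tools

We use the following results, in which $g$ is a standard Gaussian vector. For the first three, see [15, Chs. 1 and 3].

- *Concentration.* If $f$ is $1$-Lipschitz, then $f(g)-\mathbb Ef(g)$ is subgaussian, with $L_t$ norm at most $C\sqrt t$ for $t\ge1$. The maximum of $d$ such centered variables has mean at most $C\sqrt{\ln 2d}$.
- *Sudakov–Fernique.* If centered Gaussian processes satisfy $\mathbb E(Y_s-Y_t)^2\le\mathbb E(Z_s-Z_t)^2$ for all $s,t$, then $\mathbb E\sup Y\le\mathbb E\sup Z$.
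- *Dual Sudakov.* For a seminorm $|\cdot|$, the Euclidean unit ball is covered by $\exp(C(\mathbb E|g|)^2/t^2)$ balls of $|\cdot|$-radius $t$.
- *Chaos bound* [11, Th. 3.5(a) and (2.1)]. Let $\mathcal V$ be a set of matrices with operator norms at most $2$ and operator-norm covering numbers $\mathcal N(t)$. Then
$$\mathbb E\sup_{V\in\mathcal V}\|Vg\|\lesssim\sup_{V\in\mathcal V}\|V\|_F+\int_0^2\sqrt{\ln\mathcal N(t)}\,dt.\tag{8}$$
- *Matrix Chernoff* [16, Th. 1.1]. Let $Y$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $B$, with $\mathbb EY\succeq\mu I$. Then $Y\succeq\mu I/2$ with probability at least $1-de^{-\mu/(8B)}$.

## III. Theoretical Analysis

All statements in this section concern the model (4) under assumption (1).

### A. Defocusing Across Frequency

The first lemma shows that propagation changes little over much fewer than $N_f/F$ consecutive frequencies.

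*Lemma 3:* For all $\tau,n,j,l$,

$$\tfrac34\le|\zeta_{\tau n}(k_jR)|^2\le\tfrac43,\qquad |\zeta_{\tau n}(k_jR)-\zeta_{\tau n}(k_lR)|\lesssim\frac{n^2}{L^2}\,\frac{F|j-l|}{N_f}.\tag{9}$$

The second shows that a fixed pattern cannot stay focused for much longer than this.

*Lemma 4 (Defocusing):* For every $\rho\in\mathrm{SO}(3)$ and $u\in\mathbb C^N$,

$$\sum_{j=1}^{N_f}|\varphi(\rho)^T\Lambda_ju|^2\lesssim N\Bigl(1+\frac{N_f}F\Bigr)\|u\|^2.\tag{10}$$

*Proof:* See Section VI-A for both lemmas.

By (3), any one term in (10) can be of order $N\|u\|^2$. The lemma allows only $O(1+N_f/F)$ terms of that size.

### B. Low-Rank Model

*Theorem 5 (Uniform Recovery From Rademacher Samples):* Let $r\ge1$ be an integer, let $0<\delta\le1/2$, and suppose that

$$K\ge C\delta^{-2}r\Bigl(\frac{N_f}F+\ln^3N\Bigr).$$

With probability at least $1-e^{-c\delta^2K}$, the scheme (7) has both of the following properties.

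(a) Every $X$ with $\|X\|_*\le4\sqrt r\|X\|_F$ satisfies

$$\bigl(\tfrac34-\delta\bigr)\|X\|_F^2\le\|\mathcal L(X)\|^2\le\bigl(\tfrac43+\delta\bigr)\|X\|_F^2.\tag{11}$$

In particular, $\mathcal L$ has the M-RIP of rank $16r$ with constant $\delta+1/3$.

(b) For every $X\in\mathbb C^{N\times N_f}$ and every $y$ with $\|y-\mathcal L(X)\|\le\eta_0$, any minimizer $\widehat X$ of $\|Z\|_*$ subject to $\|y-\mathcal L(Z)\|\le\eta_0$ satisfies

$$\|X-\widehat X\|_F\le\frac{\|X-X_r\|_*}{\sqrt r}+4\eta_0.\tag{12}$$

*Proof:* See Section VI-B.

*Theorem 6 (Lower Bound for All Schemes):* Let $1\le r\le N_f$ and $\kappa\ge1$. Every scheme that is $\kappa$-stable on the matrices of rank at most $r$ has

$$M\ge\frac{c}{\kappa^3}\,N\min\Bigl\{N_f,\ r\Bigl(\frac{N_f}F+\ln\frac{eN_f}r\Bigr)\Bigr\}.\tag{13}$$

*Proof:* See Section VI-C.

*Corollary 7 (Optimal Sample Number):* Let $1\le r\le N_f$ and $\kappa\ge2$. Let $M^\star$ be the least number of samples in a scheme that is $\kappa$-stable on the matrices of rank at most $r$. Then $M^\star$ obeys (13), and

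$$M^\star\le CN\min\{N_f,\ r(N_f/F+\ln^3N)\}.$$

In particular, if $N_f\ge F\ln^3N$, then

$$c\kappa^{-3}\min\{1,r/F\}\le\frac{M^\star}{NN_f}\le C\min\{1,r/F\}.\tag{14}$$

*Proof:* Theorem 5(a) with $\delta=1/2$ gives a $2$-stable scheme with $PK$ samples. Sampling every node at every frequency with weight $\sqrt{\omega_p}$ uses $PN_f$ samples and is $2$-stable by (9). Take the smaller of the two schemes, and apply Theorem 6 for the lower bounds. ∎

*Remark 8:* Both propagation and polychromatic excitation are needed for this gain. Imposing low rank on the orthonormalized WDFCs amounts to replacing every $\Lambda_j$ by $I$. The proof of Theorem 6, with a single frequency block, then gives $M\gtrsim\kappa^{-2}NN_f$. A monochromatic scheme needs $M\ge NN_f$ at any distance, because matrices with one nonzero column have rank one. In the regime of (14), with $\kappa$ fixed, the advantage of polychromatic sampling is therefore of order $\max\{1,F/r\}$.

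### C. Fourier Model With Monochromatic Sweeps

When a frequency sweep is fast compared with moving the probe, the relevant cost is the number of distinct placements. Fix integers $l_0$ and $1\le J\le N_f$, and let $\mathcal S_J$ be the space of matrices with columns

$$x_j=\sum_{l=1}^{J}u_l\,e^{2\pi\mathrm i(l_0+l)j/N_f},\qquad u_l\in\mathbb C^N.\tag{15}$$

This applies the frequency smoothness idea of [1] to $X$. No sparsity in the mode index is assumed.

*Theorem 9 (Number of Probe Placements):* Let $\kappa\ge2$ and $\Theta=J/F+J/N_f$. The least number $Q^\star$ of distinct placements in a monochromatic scheme that is $\kappa$-stable on $\mathcal S_J$ satisfies

$$c\kappa^{-1}N\min\{1,\Theta\}\le Q^\star\le CN\min\{1,\Theta\ln N\}.\tag{16}$$

*Proof:* See Section VI-D.

When $\Theta\ln N$ is small, stable recovery is thus possible with far fewer placements than there are unknowns at a single frequency.

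## IV. Examples

Table I evaluates (14) and (16) for an octave band as $L$ grows. It takes $r$, $J$, and $\kappa$ fixed and $N_f\ge F\ln^3N$.

**TABLE I. Orders of the optimal measurement costs**

| Probe distance | $k_1R$ | $F$ | Samples $M^\star$ | Placements $Q^\star$, up to $\ln L$ |
|---|---|---|---|---|
| Fraunhofer distance | $L^2$ | $1$ | $L^2N_f$ | $L^2$ |
| Inner edge of the Fresnel region | $L^{3/2}$ | $L^{1/2}$ | $L^{3/2}N_f$ | $L^{3/2}$ |
| Fixed multiple of the DUT radius | $L$ | $L$ | $LN_f$ | $L$ |

On a coarser grid, the logarithm in (13) matters. For $N_f\asymp F\asymp L$ and $r=1$, the optimal sample number lies between constant multiples of $N\ln N$ and $N\ln^3N$. The $O(N)$ count available for Gaussian measurements is then unattainable.

The horn simulation in [1] has $L=20$, $R=1$ m, and a band of 8–12 GHz, which gives $F\approx1.2$. Its reported savings concern one particular device and do not conflict with our worst-case bounds. The uniform savings proved here are asymptotic and concern electrically large devices measured at short range. We have not optimized the constants.

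## V. Conclusion

For a dipole probe under (1) and a sufficiently dense frequency grid, the best uniform low-rank compression ratio of a stable nonadaptive scheme is of order $\max\{1,F/r\}$. Random signs on a standard grid attain it, so optimizing placements, excitations, or decoders can gain only a constant. The same parameter $F$ controls how many placements monochromatic sweeps can save.

It remains to close the gap between $\ln(eN_f/r)$ and $\ln^3N$ on coarse frequency grids, to decide whether the logarithm in (16) is necessary, and to find the sharp dependence on $\kappa$.

## VI. Supplementary Material: Proofs

### A. Proofs of Lemmas 3 and 4

Put $z_1=k_1R$ and $\lambda_n=n(n+1)\le z_1^2/16$. For $z\ge z_1/2$, define

$$q_n(z)=\sqrt{1-\lambda_n/z^2},\qquad \psi_n(z)=\int_z^\infty(1-q_n(s))\,ds.$$

*Proof of Lemma 3:* We drop the index $n$ and take $z\ge z_1$. The Riccati–Bessel equation is $\xi''+q^2\xi=0$. At infinity, $\xi\sim e^{\mathrm iz}$ and $\xi'\sim\mathrm ie^{\mathrm iz}$.

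The function $|\xi'|^2+q^2|\xi|^2$ has derivative $(q^2)'|\xi|^2\ge0$ and limit $2$, so it is at most $2$. The Wronskian identity $\operatorname{Im}(\bar\xi\xi')=1$ gives $|\xi||\xi'|\ge1$. Hence both $Y=|\xi'|^2$ and $Y=|\xi|^{-2}$ satisfy $Y+q^2/Y\le2$. This says that $(Y-1)^2\le\lambda/z^2\le1/16$, which proves the first bound in (9).

Next we derive the Liouville–Green approximation

$$\zeta_{\tau n}(z)=q_n(z)^{\tau-3/2}e^{\mathrm i\psi_n(z)}+O(\lambda_n/z^3).\tag{17}$$

The function $W=q^{-1/2}e^{\mathrm i(z+\psi)}$ satisfies $W'\overline W-W\overline W'=2\mathrm i$ and $W''+q^2W=hW$, where $h=q^{1/2}(q^{-1/2})''=O(\lambda/z^4)$. Set

$$A=\frac{\xi'\overline W-\xi\overline W'}{2\mathrm i},\qquad B=\frac{\xi W'-\xi'W}{2\mathrm i}.$$

Then $\xi=AW+B\overline W$ and $\xi'=AW'+B\overline W'$. Also, $|A'|=|B'|=|h\xi W|/2\lesssim\lambda/z^4$, and $(A,B)\to(1,0)$ at infinity. Thus $A-1$ and $B$ are $O(\lambda/z^3)$. Since $W'=\mathrm iqW+O(\lambda/z^3)$, we obtain (17).

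Finally, $\zeta_1'=\mathrm i(\zeta_2-\zeta_1)$ and $\zeta_2'=\mathrm i(q^2\zeta_1-\zeta_2)$. Both are $O(\lambda/z^2)$ by (17). Integrating between $k_jR$ and $k_lR$ and using (2) gives the second bound in (9). ∎

*Proof of Lemma 4:* It suffices to treat each $\tau$ separately, with $\|u\|=1$. Let $y_n=\sum_m\varphi_{\tau nm}(\rho)u_{\tau nm}$. By (3),

$$\sum_n\frac{|y_n|^2}{2n+1}\le1,\qquad \sum_n|y_n|\le\sqrt N.$$

The remainder in (17) is $O(1/L)$. Its contribution to (10) is therefore $O(NN_f/L^2)$, which is acceptable because $F\le L$.

It remains to bound $\sum_j|f(t_j)|^2$, where $t_j=k_j/k_1\in[1,2]$ and

$$f(t)=\sum_ny_na_n(t)e^{\mathrm i\psi_n(z_1t)},\qquad a_n(t)=q_n(z_1t)^{\tau-3/2}.$$

For $t\in[1/2,4]$, the function $q_n=q_n(z_1t)$ lies in $[\sqrt3/2,1]$, and its first three $t$-derivatives are $O(\lambda_n/z_1^2)$. Moreover,

$$\frac d{dt}\bigl[\psi_n(z_1t)-\psi_{n'}(z_1t)\bigr]=\frac{\lambda_{n'}-\lambda_n}{z_1}\cdot\frac1{t^2(q_n+q_{n'})}.$$

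Fix a smooth cutoff $\chi\ge0$ that is supported in $(1/2,4)$ and equals one on $[1,3]$. The trivial bound and two integrations by parts give

$$\Bigl|\int\chi\,a_n\overline{a_{n'}}\,e^{\mathrm i(\psi_n-\psi_{n'})}dt\Bigr|\lesssim G_{nn'}:=\Bigl(1+\frac{|\lambda_n-\lambda_{n'}|}{z_1}\Bigr)^{-2}.$$

This estimate uses only that the amplitudes are bounded in $C^2$.

Since $2n'+1\le\lambda_{n'+1}-\lambda_{n'}$, the weights $2n'+1$ of the $\lambda_{n'}$ in any interval of length $z_1$ sum to at most $z_1+2L+2\le2z_1$. Hence $\sum_{n'}(2n'+1)G_{nn'}\lesssim z_1$. The weighted Schur test now gives

$$\int_1^3|f|^2\lesssim\sum_n\frac{|y_n|^2}{2n+1}\sum_{n'}(2n'+1)G_{nn'}\lesssim z_1.$$

The derivative $f'$ has the same form as $f$, with amplitudes $a_n'-\mathrm i\lambda_na_n/(z_1t^2(1+q_n))$. Their $C^2$ norms are $O(L^2/z_1)$, so $\int_1^3|f'|^2\lesssim L^4/z_1$.

Let $\Delta\le1$ be the spacing of the $t_j$. The fundamental theorem of calculus gives

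$$|f(t_j)|^2\le\int_{t_j}^{t_j+\Delta}\bigl(\Delta^{-1}|f|^2+2|ff'|\bigr).$$

Summing and applying Cauchy–Schwarz yields $\sum_j|f(t_j)|^2\lesssim z_1/\Delta+L^2$. By (2), $z_1/\Delta=L^2(N_f-1)/F$, and (10) follows. ∎

### B. Proof of Theorem 5

We first reduce restricted isometry for a block diagonal matrix to a Gaussian quantity that involves only one row per block.

*Lemma 10:* Let $\mathcal T$ be a set of tuples $z=(z_1,\dots,z_P)$ with $z_p\in\mathbb R^{N_f}$ and $\sum_p\|z_p\|^2\le1$. For independent standard Gaussian vectors $g_p$, put

$$\Gamma(g)=\sup_{z\in\mathcal T}\Bigl(\sum_p\langle g_p,z_p\rangle^2\Bigr)^{1/2},\qquad W=\mathbb E\,\Gamma(g).$$

If $0<\delta\le1$ and $K\ge C\delta^{-2}(W^2+\ln2P)$, then with probability at least $1-e^{-c\delta^2K}$,

$$\Delta:=\sup_{z\in\mathcal T}\Bigl|\sum_p\|E_pz_p\|^2-K\sum_p\|z_p\|^2\Bigr|\le\delta K.$$

*Proof:* Real vectors satisfy

$$\|xz^T-x'z'^T\|_F^2\le\bigl\|\|z\|x-\|z'\|x'\bigr\|^2+\bigl\|\|x\|z-\|x'\|z'\bigr\|^2.$$

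Indeed, the right side minus the left side equals

$$(\|x\|\|z\|-\|x'\|\|z'\|)^2+2(\|x\|\|x'\|-\langle x,x'\rangle)(\|z\|\|z'\|-\langle z,z'\rangle).$$

Let $G_p,G_p'\in\mathbb R^{K\times N_f}$ and $h_p\in\mathbb R^K$ be standard Gaussian, all independent. Summing the inequality over $p$ and applying Sudakov–Fernique gives, for any bounded set of tuples $(x_p,z_p)_p$,

$$\mathbb E\sup\sum_px_p^TG_pz_p\le\mathbb E\sup\sum_p\|x_p\|\langle g_p,z_p\rangle+\mathbb E\sup\sum_p\|z_p\|\langle h_p,x_p\rangle.\tag{18}$$

Define $S(G)=\sup_{z\in\mathcal T}(\sum_p\|G_pz_p\|^2)^{1/2}$ and $H=\max_p\|h_p\|$. The functions $S$, $H$, and $\Gamma$ are $1$-Lipschitz. Since $K\gtrsim\ln2P$, we have $\mathbb EH\lesssim\sqrt K$. Applying (18) to all $z\in\mathcal T$ and all $x$ with $\sum_p\|x_p\|^2\le1$ gives $\mathbb ES\le W+\mathbb EH\lesssim\sqrt K$. Thus, for $1\le t\le K$,

$$\|S\|_{L_t}+\|H\|_{L_t}\lesssim\sqrt K,\qquad \|\Gamma\|_{L_t}\lesssim W+\sqrt t.\tag{19}$$

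Now let $Z=\sup_{z\in\mathcal T}|\sum_p\langle G_pz_p,G_p'z_p\rangle|$. Condition on $G'$ and apply (18) with $x_p=\pm G_p'z_p$, using a common sign for all $p$. Cauchy–Schwarz gives

$$\mathbb E_GZ\le S(G')\,W+\mathbb E_h\,\Gamma\bigl((G_p'^Th_p)_p\bigr).$$

The tuple $(G_p'^Th_p)_p$ has the law of $(\|h_p\|g_p)_p$ with $g$ independent of $h$, and $\Gamma((\|h_p\|g_p)_p)\le H\,\Gamma(g)$. In addition, $Z$ is $S(G')$-Lipschitz as a function of $G$. Jensen's inequality, conditional concentration, and (19) therefore give

$$\|Z\|_{L_t}\lesssim(W+\sqrt t)\|S\|_{L_t}+\|H\|_{L_t}\|\Gamma\|_{L_t}\lesssim\sqrt K(W+\sqrt t).$$

Since signs square to one, $\Delta$ is the supremum of a chaos with no diagonal terms. By decoupling [11, Th. 2.4], its $L_t$ norm is at most four times that of $\sup_z|\sum_p\langle E_pz_p,E_p'z_p\rangle|$, where $E'$ is an independent copy of $E$. Write each Gaussian entry as a sign times an independent modulus. Jensen's inequality over the moduli then bounds the latter norm by $(\pi/2)\|Z\|_{L_t}$.

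Take $t=c\delta^2K$ with $c$ small, and then take $C$ large. This ensures $1\le t\le K$ and $e\|\Delta\|_{L_t}\le\delta K$. Markov's inequality finishes the proof. ∎

To estimate $W$ for our operator, let $U_j=\Phi\Lambda_j$. Lemmas 3 and 4, together with $\omega_p\le1/N$, give

$$\|U_j\|\le2,\qquad \max_p\sum_j|(U_ju)_p|^2\lesssim(1+N_f/F)\|u\|^2.\tag{20}$$

*Lemma 11:* Let

$$T=\sup\Bigl|\sum_{p,j}g_{pj}\theta_pv_j(U_ju)_p\Bigr|,$$

where the $g_{pj}$ are independent standard Gaussians and the supremum is over the unit balls of $\theta\in\mathbb R^P$, $u\in\mathbb C^N$, and $v\in\mathbb C^{N_f}$. Then $(\mathbb ET)^2\lesssim N_f/F+\ln^3N$.

*Proof:* Let $V_{\theta,u}$ be the $N_f\times PN_f$ block diagonal matrix whose $j$th block is the row $(\theta\circ U_ju)^T$. Maximizing over $v$ gives $T=\sup_{\theta,u}\|V_{\theta,u}g\|$. The matrix $V_{\theta,u}$ is bilinear in $(\theta,u)$, and (20) gives

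$$\|V_{\theta,u}\|_F^2\lesssim1+N_f/F,\qquad \|V_{\theta,u}\|=\max_j\|\theta\circ U_ju\|\le2\|\theta\|_\infty\|u\|.$$

Put $\ell=\ln(NN_f)$ and fix $0<t\le2$. Round each coordinate of $\theta$ toward zero to a multiple of $t/4$. This moves $V_{\theta,u}$ by at most $t/2$. The rounded vector is $t/4$ times an integer vector $e$ with $\|e\|_1\le\|e\|^2\le16/t^2$. There are at most $(2P+1)^{16/t^2}$ such vectors.

For each rounded $\theta$, consider the seminorm $|u|_\theta=\max_j\|\theta\circ U_ju\|$. Let $\tilde g$ be standard Gaussian in $\mathbb C^N=\mathbb R^{2N}$. Each $\|\theta\circ U_j\tilde g\|$ is $2$-Lipschitz in $\tilde g$ and has second moment at most $8$, so $\mathbb E|\tilde g|_\theta\lesssim\sqrt\ell$. By dual Sudakov, the unit ball is covered by $e^{C\ell/t^2}$ balls of $|\cdot|_\theta$-radius $t/2$.

Combining the two coverings gives $\ln\mathcal N(t)\lesssim\ell/t^2$. Euclidean nets of the two unit balls also give $\ln\mathcal N(t)\lesssim N\ln(C/t)$. We use the second estimate for $t\le N^{-1/2}$ and the first for larger $t$. Then (8) yields $(\mathbb ET)^2\lesssim1+N_f/F+\ell^3$.

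If $N_f\le N^2$, then $\ell\le3\ln N$. Otherwise $\ell^3\lesssim\sqrt{N_f}\le N_f/N\le N_f/F$. The claim follows in both cases. ∎

*Proof of Theorem 5:* For $\|X\|_F\le1$ and $\|X\|_*\le4\sqrt r$, define $z_p(X)=((U_jx_j)_p)_j\in\mathbb C^{N_f}$. Then

$$\|\mathcal L(X)\|^2=\frac1K\sum_p\|E_pz_p(X)\|^2,\qquad \sum_p\|z_p(X)\|^2=\sum_j\|\Lambda_jx_j\|^2.$$

By (9), the last sum lies between $\frac34\|X\|_F^2$ and $\frac43\|X\|_F^2$.

Let $\mathcal T$ consist of all the tuples $\frac12\operatorname{Re}z(X)$ and $\frac12\operatorname{Im}z(X)$. Write the Euclidean norm in $\Gamma$ as a supremum over $\theta$, and expand $X$ in its singular value decomposition. This gives $\Gamma(g)\le2\sqrt r\,T$, so $W^2\lesssim r(N_f/F+\ln^3N)$ by Lemma 11. The $E_p$ are real, so $\|E_pz_p\|^2$ is the sum of the contributions of the real and imaginary parts. Lemma 10, with $\delta/8$ in place of $\delta$, proves (a).

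For (b), let $H=\widehat X-X$. Then $\|\mathcal L(H)\|\le2\eta_0$. Minimality and Mirsky's singular value inequality [17, App. A] give

$$\|X\|_*\ge\|X+H\|_*\ge\sum_i|\sigma_i(X)-\sigma_i(H)|.$$

Splitting the sum at $i=r$ gives $\sum_{i>r}\sigma_i(H)\le\sum_{i\le r}\sigma_i(H)+2\|X-X_r\|_*$, and hence

$$\|H\|_*\le2\sqrt r\|H\|_F+2\|X-X_r\|_*.$$

If $\|H\|_*>4\sqrt r\|H\|_F$, it follows that $\|H\|_F\le\|X-X_r\|_*/\sqrt r$. Otherwise (11) applies to $H$ and gives $\|H\|_F\le2\|\mathcal L(H)\|\le4\eta_0$. ∎

### C. Proof of Theorem 6

Set $\eta=1/(52\kappa)$.

*Step 1: A focused field.* We have $D_n^{1,1}=e^{-\mathrm i(\alpha+\gamma)}\cos^2(\beta/2)P_{n-1}^{(0,2)}(\cos\beta)$, where the last factor is a Jacobi polynomial of degree $n-1$. The span of the $\varphi_{\tau nm}$ therefore contains

$$f=e^{-\mathrm i(\alpha+\gamma)}\cos^2(\beta/2)\Bigl(\frac{\sin(L\beta/2)}{L\sin(\beta/2)}\Bigr)^2.$$

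Under $\nu$, the angle $\beta$ has density $\frac12\sin\beta$. Since $|f|\gtrsim1$ for $\beta\le1/L$, we have $\|f\|_{L_2}^2\gtrsim L^{-2}$. Since $|f|\le(\pi/(L\beta))^2$, the integral of $|f|^2$ over $\beta>t/L$ is $O(L^{-2}t^{-2})$. Take $t=C/\eta$ and normalize $f$. This gives a unit vector $u\in\mathbb C^N$ and a set $\Omega=\{\beta\le t/L\}$ with

$$\nu(\Omega)\lesssim\frac1{\eta^2N},\qquad \int_{\Omega^c}|\varphi^Tu|^2d\nu\le\eta^2.\tag{21}$$

*Step 2: Low-rank devices that stay focused.* Divide the frequency indices into consecutive blocks of length $B=\lceil c_1\eta N_f/F\rceil$, the last of which may be shorter. Let $j^\circ$ be the first index of the block containing $j$. By (9), a small absolute constant $c_1$ ensures that $\|\Lambda_j\Lambda_{j^\circ}^{-1}-I\|\le\eta$. The functions $f_j=\varphi^T\Lambda_j\Lambda_{j^\circ}^{-1}u$ then satisfy

$$\int|f_j|^2d\nu\le4,\qquad \int_{\Omega^c}|f_j|^2d\nu\le4\eta^2.$$

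For $\sigma\in\mathrm{SO}(3)$ and $v\in\mathbb C^{N_f}$, let $X_v$ have columns $v_j\Lambda_{j^\circ}^{-1}D(\sigma)u$. Its rank is at most the number of blocks that meet the support of $v$, and $\|X_v\|_F\ge\|v\|/2$. By (5), $\mathcal L(X_v)=Hv$, where $H_{ij}=\epsilon_{ij}f_j(\rho_i\sigma)$.

A matrix of rank at most $2r$ is a difference of two matrices of rank at most $r$. Stability therefore implies

$$\|v\|\le2\kappa\|Hv\|\quad\text{if the support of }v\text{ meets at most }2r\text{ blocks}.\tag{22}$$

Let $H_0$ consist of the rows of $H$ with $\rho_i\sigma\in\Omega$, let $M_0$ be their number, and let $H_1$ consist of the other rows. If $\sigma$ is Haar distributed, so is each $\rho_i\sigma$. By (6) and three applications of Markov's inequality, some $\sigma$ satisfies

$$M_0\le4M\nu(\Omega),\qquad \|H_0\|_F^2\le16N_f,\qquad \|H_1\|_F^2\le16\eta^2N_f.\tag{23}$$

We fix this $\sigma$ and bound $M_0$ from below in two ways.

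*Step 3: A dimension count.* Let $d=\min\{N_f,rB\}$, and note that $d\ge r$. Any run of $d$ consecutive indices meets at most $r+1\le2r$ blocks. There are at least $N_f/(2d)$ disjoint runs. On one of them, the columns of $H_1$ have total squared norm at most $32\eta^2d$.

Suppose that $M_0\le d/2$. The vectors supported on this run and annihilated by $H_0$ then form a space of dimension at least $d/2$. Some member $v$ of an orthonormal basis of that space has $\|Hv\|^2=\|H_1v\|^2\le64\eta^2$. Now (22) gives $1\le16\kappa\eta$, which is false. Thus

$$M_0>d/2\gtrsim\eta\min\{N_f,\ rN_f/F\}.\tag{24}$$

*Step 4: A packing bound.* We claim that

$$M_0\gtrsim\eta\,r\ln(eN_f/r).\tag{25}$$

Let $n_0=\lfloor N_f/r\rfloor$. If $n_0<64$, the claim follows from $M_0>d/2\ge r/2$.

Otherwise, take $r$ disjoint groups of $n_0$ indices. Draw $v$ by choosing, independently in each group, one uniformly random index and giving it the value $\pm r^{-1/2}$ with a random sign. All other entries are zero. Then $\mathbb Evv^T\preceq(2/N_f)I$. By (23) and Markov's inequality, with probability at least $1/2$ we have both $\|H_0v\|\le12$ and $\|H_1v\|\le12\eta$.

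The ball of radius $12$ in $\mathbb C^{M_0}$ is covered by $(25/\eta)^{2M_0}$ balls of radius $\eta$. Hence there is a set of outcomes, of probability at least $\frac12(\eta/25)^{2M_0}$, in which any two vectors satisfy $\|H(v-v')\|\le26\eta$. Their difference has at most $2r$ nonzero entries, so (22) gives $\|v-v'\|\le1$. Each group in which they differ contributes at least $2/r$ to $\|v-v'\|^2$. They therefore agree in at least $r/2$ groups.

The probability of agreeing with a fixed $v'$ in at least $r/2$ groups is at most $2^r(2n_0)^{-r/2}$. Consequently,

$$(25/\eta)^{2M_0}\ge\tfrac12(n_0/2)^{r/2}\ge(n_0/8)^{r/2}\ge n_0^{r/4}.$$

Taking logarithms and using $\ln(25/\eta)\le25/\eta$ proves (25).

Finally, (21) and (23) give $M\gtrsim\eta^2NM_0$. Combining this with (24) and (25) proves (13). ∎

### D. Proof of Theorem 9

*Upper bound.* The full grid is $2$-stable and has $P\le2N$ placements, so we may assume $\Theta<1$. Then $J<F\le N$. For $X$ as in (15), we have $\|X\|_F^2=N_f\sum_l\|u_l\|^2$. Cauchy–Schwarz and Lemma 4 give, for every $\rho$,

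$$\sum_j|w_j(\rho)|^2\le J\sum_l\sum_j|\varphi(\rho)^T\Lambda_ju_l|^2\lesssim N\Theta\|X\|_F^2.$$

Draw $\rho$ from the grid with probabilities $\omega_p$. By (9), the left side has mean at least $\frac34\|X\|_F^2$. It is a positive semidefinite form on $\mathcal S_J$, a space of dimension $NJ\le N^2$.

By the matrix Chernoff bound, its average over $Q=\lceil CN\Theta\ln N\rceil$ independent draws is at least $\frac38\|X\|_F^2$ for all $X\in\mathcal S_J$, with probability at least $1-1/N$. Sweeping all frequencies at these placements with weights $Q^{-1/2}$ satisfies (6) and is $2$-stable.

*Lower bound.* A monochromatic scheme with distinct placements $\rho_1,\dots,\rho_Q$ has

$$\|\mathcal L(X)\|^2=\sum_{p,j}\mu_{pj}|w_j(\rho_p)|^2,\qquad \mu_{pj}\ge0,\qquad \sum_{p,j}\mu_{pj}\le N_f.$$

Injectivity on $\mathcal S_J$ forces $QN_f\ge NJ$. It therefore suffices to prove $Q\gtrsim NJ/(\kappa F)$ when $Q\le N/2$.

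Let $L'\le L$ be the least positive integer with $N':=2L'(L'+2)\ge2Q$. Minimality gives $L'^2\le Q$. By (9), on the modes of degree at most $L'$,

$$\|\Lambda_j-\Lambda_{j_0}\|\lesssim\frac{FQ}{N}\,\frac{|j-j_0|}{N_f}.\tag{26}$$

Let $v$ be the unit vector on $\mathbb Z/N_f\mathbb Z$ whose DFT is proportional to $\sin(\pi l/(J+1))$ on the bins $l_0+l$, for $1\le l\le J$, and vanishes elsewhere. Applying Parseval's identity to the cyclic differences of this DFT gives $\sum_j|1-e^{2\pi\mathrm ij/N_f}|^2|v_j|^2\lesssim J^{-2}$. Writing $|j|_c$ for the cyclic distance from $j$ to zero, we obtain

$$\sum_j|j|_c^2|v_j|^2\lesssim(N_f/J)^2.\tag{27}$$

Fix an integer $j_0\in[N_f/4,3N_f/4]$. Then $|j-j_0|\le3|j-j_0|_c$ for $1\le j\le N_f$. Consider the vectors $u$ supported on degrees at most $L'$ that satisfy $\varphi(\rho_p)^T\Lambda_{j_0}u=0$ for all $p$. They form a space of dimension at least $N'/2$.

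For a unit vector $u$ in this space, the matrix with columns $v_{j-j_0}u$ lies in $\mathcal S_J$, has unit Frobenius norm, and produces

$$w_j(\rho_p)=v_{j-j_0}\,\varphi(\rho_p)^T(\Lambda_j-\Lambda_{j_0})u.$$

Apply stability and average over an orthonormal basis of the space. The part of $\varphi(\rho_p)$ of degree at most $L'$ has squared norm $N'$, so Bessel's inequality and (26) give

$$\kappa^{-2}\lesssim\Bigl(\frac{FQ}{NN_f}\Bigr)^2\sum_{p,j}\mu_{pj}\,|j-j_0|_c^2\,|v_{j-j_0}|^2.$$

There are at least $N_f/3$ admissible values of $j_0$. Averaging over them and using (27) yields $\kappa^{-2}\lesssim(FQ/(NJ))^2$, as required. ∎
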